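# Unsourced Random Access with Triadic Tree Codes: Stitching at the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded compressed sensing leaves the receiver with one unordered list of symbols per section, and an outer code must stitch these lists into messages. To enable fast belief propagation, Amalladinne, Pradhan, Rush, Chamberland, and Narayanan use a very sparse outer code, a ring in which each parity section adds two information sections. This article determines how many devices that code can separate. Consider their graph, with invertible generators, sections of size $q\to\infty$, and $K\sim cq^{8/15}$ devices. Even on perfect lists, tree decoding has limiting per-user error $c^{15}/(1+c^{15})$. We prove that joint stitching has vanishing error for $c\le 2.7182817$, and that every decoder has error above $0.99$ for $c\ge2.72$. No outer code of the same size is reliable for $c>e$, so the ring is optimal to within three parts in $10^8$. Corresponding results hold for every ring with at least six sections and for high-rate Reed–Solomon codes. The codes are deterministic. The proof bounds high moments of a Gaussian chaos, using the Fourier structure that was introduced to speed up message passing. The decoders are not claimed to be efficient.

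**Index Terms.** Unsourced random access, coded compressed sensing, tree codes, A-channel, Gaussian chaos.

## I. Introduction and Background

In unsourced random access, devices share a codebook and the receiver recovers their messages without identifying the senders [2]. Coded compressed sensing (CCS) splits every codeword into $L$ sections [3], [4]. An inner decoder finds the symbols present in each section, and an outer decoder determines which symbols belong together.

Amalladinne et al. [1] redesigned the outer code so that it could assist approximate message passing (AMP). Their parity sections are modular sums, which makes belief propagation a circular convolution. Their checks are *triadic*: each involves only two information sections. Both choices serve the inner decoder, and one may suspect that they weaken the code at its original task.

There is a second potential loss. The message passing rules in [1, App. B] replace the joint posterior of the devices by a product, and the final tree decoder validates each candidate separately. Neither uses the fact that the transmitted codewords must together account for every received symbol. We therefore ask how many devices the triadic code can separate when its codewords are stitched jointly.

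The main contributions of this article are as follows.

1. We locate the stitching threshold of the ring design of [1], including its leading constant, up to a relative error exponentially small in $L$. To this precision, it equals the limit for all outer codes of the same size.
2. Below the threshold, every collection of codewords that reproduces the lists is almost entirely correct. Slightly above it, every decoder misses almost all devices when $L$ is moderately large.
3. We give a criterion, in terms of tensor norms, under which a deterministic code reaches this threshold. It also covers linear maximum distance separable (MDS) codes of rate above $(L+1)/(2L)$.

The advantage of joint decoding is known for random structures. Lancho, Fengler, and Polyanskiy [5] give finite-length bounds for separate and joint decoding of random codebooks, and they improve tree decoding empirically by post-processing. In group testing with few tests per item, Gebhard et al. [6] exhibit a factor $e$ between the counting bound and the definite defectives algorithm. Matchings planted in random hypergraphs were studied by the cavity method in [7], and Villani and Yang [8] prove nearly matching recovery thresholds. Our constant is the one that a first-moment count gives when false candidates are independent. What is new is that fixed algebraic codes attain it.

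Wang and Hu [9] find the leading exponent for matching several shuffled lists under Gaussian and product laws, a scale at which constant factors in $K$ are invisible. For Reed–Solomon designs of unconstrained length, the guarantees of Tran and Scarlett [10] remain at the level of separate validation. We know of no earlier result placing a triadic or Reed–Solomon code at the counting bound.

The difficulty is a lack of independence. Restitching all $K$ codewords of a ring imposes as many equations as there are random message symbols, and there is no random codebook to average over. We instead express the number of restitchings as a moment of a Gaussian polynomial. We bound this moment by adapting the isoperimetric approach to large deviations of Wiener chaos, due to Borell and Ledoux [11]. The required estimates use an inequality of Latała [12] and a discrete Kato–Seiler–Simon inequality [13].

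### A. Organization

Section II describes the model and states the main theorem. Section III gives the performance of tree decoding and the counting bound. Section IV establishes the moment estimate, and Section V converts it into error probabilities. Sections VI and VII contain a discussion and conclusions. Auxiliary proofs appear in the appendices.

## II. System Model and Conceptual Framework

### A. Outer Codes and Observations

Fix $L\ge6$ and put $D=L-1$. An outer code $\mathcal C\subset[q]^L$ has $M=q^k$ codewords and redundancy $m=L-k$. We study two families.

**Definition 1.** A *ring code* has $k=m\ge3$. Its information symbols are $a_1,\dots,a_k$, and its parity symbols are
$$b_i=\varphi_i(a_i)+\psi_i(a_{i+1}),\qquad a_{k+1}=a_1,$$
where $\varphi_i,\psi_i$ are arbitrary bijections onto an abelian group of order $q$. A *high-rate MDS code* is a linear MDS code over $\mathbb F_q$ with $1\le m<D/2$.

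The parity rule of [1] with invertible generator matrices has this form, with group $\mathbb Z/2^v\mathbb Z$. The state evolution in [1] concerns designs in which each information section meets two checks, and the connected designs of this kind are rings. The sixteen-section graph displayed there is the ring with $k=8$, whose information sections occur in the cyclic order $1,2,10,11,5,4,8,7$.

Devices send independent uniform codewords $x_1,\dots,x_K$. Their *superposition* $\mathbf s$ has entries $\mathbf s(\ell,j)=|\{i:x_i(\ell)=j\}|$. The receiver knows $K$ and sees one of three observations:

- the superposition $\mathbf s$;
- its support, that is, the lists without multiplicities;
- the effective observation $\mathbf r=d\,\mathbf s+\tau\boldsymbol\zeta$ of [1], where $\boldsymbol\zeta$ is independent standard Gaussian noise and $d^2/\tau^2\ge2\rho\ln(q/K)$ for a fixed $\rho>1$.

A decoder returns a list $\widehat W$ of at most $K$ codewords. Its per-user error is $P_{\rm e}=\Pr(x_1\notin\widehat W)$. A codeword is a *candidate* if all its symbols occur in the lists. An *exact cover* is a multiset of $K$ codewords with superposition $\mathbf s$.

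### B. Stitching Threshold

Throughout, $L$ and $k$ are fixed, $q\to\infty$, and
$$K/q^\beta\to c\in(0,\infty),\qquad \beta=m/D,\qquad \lambda=c^D.$$
In particular, $K\to\infty$ and $K=o(q)$. Define
$$c_L=\min_{y>0}\frac{(e^{Dy}-1)^{1/D}}{y}.\tag{1}$$
The minimizer $y_L$ is the positive solution of $y=1-e^{-Dy}$. Set $\gamma_L=-\ln y_L$, so that $\gamma_L\ge e^{-D}$ and $\gamma_L\sim e^{-D}$ for large $L$. Using $c_L=y_L^{1/D}e^{y_L}/y_L$ for the lower bound and $y=1$ for the upper bound, we get
$$e^{1-\gamma_L/D}\le c_L<e.\tag{2}$$

**Theorem 2.** *The following statements hold for every sequence of ring codes or high-rate MDS codes.*

*(a) Let $c<c_L$ and $\varepsilon>0$. The probability that some exact cover omits the codewords of at least $\varepsilon K$ devices is at most $(c/c_L)^{\varepsilon K}e^{o(K)}$.*

*(b) If $c<c_L$, the optimal decoder has $P_{\rm e}\to0$ under each of the three observations.*

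*(c) If $c\ge e/(1-\sqrt{\gamma_L})$, every decoder has $\liminf P_{\rm e}\ge1-7\sqrt{\gamma_L}$ under each of the three observations.*

### C. Notation

Logarithms are natural and $h_{\rm b}$ is binary entropy. We regard a tensor $R$ as a multilinear form on copies of $\mathbb C^q$. Its injective norm $\|R\|$ is its largest modulus on unit vectors. For a bipartition $A|B$ of its indices, $\|R\|_{A|B}$ is the operator norm of the corresponding matrix, called a flattening. Thus $\|R\|\le\|R\|_{A|B}$.

The *code tensor* is
$$T(h_1,\dots,h_L)=M^{-1/2}\sum_{z\in\mathcal C}\prod_{\ell=1}^Lh_\ell(z(\ell)).$$
It has Frobenius norm one. Let $g_1,\dots,g_L$ be independent standard complex Gaussian vectors, with $\mathbb E|g_\ell(j)|^2=1$. For $S\subset[L]$, the random tensor $T_S$ is obtained by inserting $g_\ell$ in every position $\ell\notin S$. We write $a\lesssim b$ if $a\le C(\ln q)^Cb$ with $C$ depending only on $L$.

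## III. Tree Decoding Revisited

Given perfect lists, the tree decoder finds every candidate. When there are more than $K$, it retains $K$ of them uniformly at random.

**Proposition 3.** *For the codes of Definition 1, the number $N$ of candidates satisfies $N/K\to1+\lambda$ in probability and in mean. Hence the tree decoder has $P_{\rm e}\to\lambda/(1+\lambda)$.*

The proof is in Appendix A. Tree decoding is thus unreliable at every $c>0$.

A limit for all codes comes from counting. The superposition of $j$ codewords takes at most $\binom{q+j-1}{j}^L$ values. For $j\to\infty$ with $j=o(q)$, Stirling's formula gives
$$\ln\frac{M^j}{j!\binom{q+j-1}{j}^L}=jD\left(\ln\frac j{q^\beta}-1\right)+o(j).\tag{3}$$
The next statement adapts the usual counting bound, found for exact recovery in [6], to per-user error.

**Proposition 4.** *If $c>e$, then $\liminf P_{\rm e}>0$ for every sequence of codes with $q^k$ codewords in $[q]^L$ and every decoder.*

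*Proof.* We may give the decoder $\mathbf s$. Suppose that $P_{\rm e}\to0$ along a subsequence. Fix $\varepsilon\in(0,1)$ and let $j=\lceil(1-\varepsilon)K\rceil$. The expected number of equal pairs of messages is $o(K)$. Therefore, with probability at least $1/2$, some $j$ devices have distinct messages that all lie in $\widehat W$.

By symmetry, the first $j$ devices have this property with probability at least $\frac12\binom Kj^{-1}$. Fix the other messages and the decoder's randomness so that this bound persists. The list is now a function of the superposition of the first $j$ codewords. Each list contains at most $j!\binom Kj$ tuples of $j$ distinct messages, so
$$M^j\le2\binom Kj^2j!\binom{q+j-1}{j}^L.$$
By (3), $D(\ln((1-\varepsilon)c)-1)\le2h_{\rm b}(\varepsilon)/(1-\varepsilon)$. Letting $\varepsilon\to0$ gives $c\le e$. ∎

## IV. Joint Stitching and Gaussian Chaos

### A. Counting Exact Covers

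Define the vector $u(g)=T(g_1,\dots,g_D,\cdot)\in\mathbb C^q$ and its moments
$$A_K=\mathbb E\|u(g)\|^{2K}.$$
Note that $A_1=1$. Call a set $I$ of devices *ambiguous* if the superposition of $(x_i)_{i\in I}$ is also that of $|I|$ codewords, none of which belongs to $\{x_i:i\in I\}$. Let $p_t$ be the probability that a given set of size $t$ is ambiguous.

**Lemma 5.** *For every code and every $K$,*
$$H(x_1,\dots,x_K\mid\mathbf s)-\ln K!\le\ln A_K,\qquad\sum_t\binom Ktp_t\le A_K.$$

*Proof.* Let $F=T(g_1,\dots,g_L)$. Given $u(g)$, this is a complex Gaussian with variance $\|u(g)\|^2$, so $\mathbb E|F|^{2K}=K!A_K$.

Let $Z(\mathbf s)$ count the ordered $K$-tuples of codewords with superposition $\mathbf s$. For a vector of multiplicities, write $\mathbf s!$ for the product of the factorials of its entries. Then $F^K=M^{-K/2}\sum_{\mathbf s}Z(\mathbf s)g^{\mathbf s}$, and the monomials $g^{\mathbf s}$ are orthogonal with squared norms $\mathbf s!$. Since $\mathbf s$ has probability $Z(\mathbf s)/M^K$,
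$$K!A_K=\mathbb E[Z(\mathbf s)\,\mathbf s!].\tag{4}$$
The conditional entropy is $\mathbb E\ln Z(\mathbf s)$, so Jensen's inequality proves the first claim.

View the transmitted multiset $X$ and an exact cover $Y$ as vectors of multiplicities. The cover accounts for $K!/Y!$ tuples, and $Y!\le\mathbf s(1,\cdot)!$. Hence there are at most $Z(\mathbf s)\,\mathbf s(1,\cdot)!/K!$ exact covers.

Every ambiguous set $I$ yields a cover $Y$ such that $(X-Y)_+$ is the multiset sent by $I$. At most $X!\le\mathbf s(2,\cdot)!$ sets of devices send any one multiset. There are thus at most $Z(\mathbf s)\,\mathbf s!/K!$ ambiguous sets, and (4) proves the second claim. ∎

### B. A Criterion for Optimal Stitching

The two conditions below have different roles. The first limits the effect of shifting all the Gaussian vectors at once, and it determines the constant. The second makes shifts of only some of them negligible.

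**Proposition 6.** *Suppose that*
$$\|T\|\le q^{-m/2}\tag{5}$$
*and*
$$\mathbb E\|T_S\|=o\big(K^{-(|S|-1)/2}\big)\quad\text{whenever }2\le|S|\le L-1.\tag{6}$$
*Then $\limsup K^{-1}\ln A_K\le D\max\{0,\ln(c/c_L)\}$.*

*Proof.* We first show that
$$\mathbb E\big\|T(\cdot,\dots,\cdot,\overline{u(g)})\big\|=o(K^{-D/2}).\tag{7}$$
Given $g_1,\dots,g_{D-1}$, the vector $\overline{u(g)}$ is a centered circular Gaussian with covariance at most $\sigma^2I$, where $\sigma=\|T_{\{D,L\}}\|$. Adding an independent centered Gaussian raises its covariance to $\sigma^2I$. By Jensen's inequality, this cannot decrease the expected norm. The left side of (7) is therefore at most $\mathbb E\|T_{\{D,L\}}\|\cdot\mathbb E\|T_{[D]}\|$, and (6) gives (7).

Fix $\varepsilon\in(0,1/2)$. Let $\mathcal G\subset\mathbb C^{Dq}$ be the closed set on which

1. $\|u(g)\|^2\le1+\varepsilon$;
2. $\|T_{J\cup\{L\}}\|\le\varepsilon K^{-|J|/2}$ for every nonempty proper subset $J$ of $[D]$;
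3. $\|T(\cdot,\dots,\cdot,\overline{u(g)})\|\le\varepsilon K^{-D/2}$.

By Markov's inequality, the first event has probability at least $\varepsilon/(1+\varepsilon)$, and the other two have probability $1-o(1)$. Thus $\Pr(\mathcal G)\ge\varepsilon/3$ for large $q$.

Let $\delta(g)$ be the Euclidean distance from $g$ to $\mathcal G$. This function is 1-Lipschitz, and the real coordinates of $g$ have variance $1/2$. Gaussian concentration [14, Thm. 5.6] bounds each of $\Pr(\delta-\mathbb E\delta\ge t)$ and $\Pr(\delta-\mathbb E\delta\le-t)$ by $e^{-t^2}$. The lower tail gives $\mathbb E\delta\le\sqrt{\ln(3/\varepsilon)}$. The upper tail then gives
$$\mathbb Ee^{(1-\varepsilon)\delta^2}\le C_\varepsilon,\tag{8}$$
with $C_\varepsilon$ independent of $q$.

Write $g=g'+h$, where $g'\in\mathcal G$ and $\|h\|^2=\delta^2=DKy$. Multilinearity gives $u(g)=u(g')+u(h)+w$, where $w$ collects the terms containing both $g'$ and $h$. The arithmetic–geometric mean inequality gives $\prod_{\ell\le D}\|h_\ell\|^2\le(Ky)^D$. By (5) and the definition of $\mathcal G$, for large $q$,
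$$\|u(h)\|^2\le(\lambda+\varepsilon)y^D,\qquad|\langle u(h),u(g')\rangle|\le\varepsilon y^{D/2},\qquad\|w\|\le\varepsilon\sum_{i=1}^{D-1}\binom Di(Dy)^{i/2}.$$
Consequently, for a constant $C$ depending only on $L$ and $c$,
$$\|u(g)\|^2\le(1+C\varepsilon)(1+c^Dy^D).$$
Applying (1) at the point $(1-\varepsilon)y$ shows that
$$1+c^Dy^D\le\max\left\{1,\frac c{(1-\varepsilon)c_L}\right\}^De^{(1-\varepsilon)Dy}.$$
Raise these bounds to the power $K$ and take expectations using (8). The claim follows on letting $q\to\infty$ and then $\varepsilon\to0$. ∎

### C. Fourier Structure of the Ring

Expand each parity argument of the ring tensor in group characters, $h(b)=q^{-1/2}\sum_\chi\hat h(\chi)\chi(b)$. This unitary change of basis preserves the Gaussian law and all the norms above. Order the sections as $a_1,b_1,\dots,a_k,b_k$. Since $\chi(b_i)=\chi(\varphi_i(a_i))\chi(\psi_i(a_{i+1}))$, the tensor becomes
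$$T(h_1,\dots,h_L)=\operatorname{tr}\prod_{\ell=1}^L\operatorname{diag}(h_\ell)U_\ell.\tag{9}$$
Here $U_{2i-1}(a,\chi)=q^{-1/2}\chi(\varphi_i(a))$ and $U_{2i}(\chi,a)=q^{-1/2}\chi(\psi_i(a))$. Every $U_\ell$ is unitary, with all entries of modulus $q^{-1/2}$. The norm estimates use nothing else about the code.

**Lemma 7.** *For a ring code, $\|T\|_{A|B}\le q^{-1/2}$ if both sides are nonempty, and $\|T\|_{A|B}\le q^{-1}$ if both contain at least two sections.*

*Proof.* The entries of (9) are $\prod_\ell U_\ell(j_\ell,j_{\ell+1})$, with one factor for each edge of an $L$-cycle. In the first case, choose $t=1$ edge crossing the bipartition. In the second, choose $t=2$ vertex-disjoint crossing edges. These exist: otherwise all crossing edges share a vertex, and the remaining path lies on one side.

Fix the $L-2t$ indices outside the chosen edges. This selects a $q^t\times q^t$ block whose entries have modulus $q^{-L/2}$. Factors depending only on the row or only on the column have constant modulus, and so do not affect orthogonality of rows. For $t=1$, what remains is a unitary matrix.

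For $t=2$, the cycle contains no 4-cycle. After relabeling, what remains is therefore $U(a,b)U'(a',b')\theta(a,b')$, where $U,U'$ are unitary and $|\theta|$ is constant. Summing first over $b$ and then over $b'$ shows that distinct rows $(a,a')$ are orthogonal.

In both cases the block has squared norm $q^{t-L}$. The squared norm of the flattening is at most the sum over its $q^{L-2t}$ blocks, which is $q^{-t}$. ∎

For a $q\times q$ matrix $V$, let $\kappa(V)=\max\{\|V\|,\sqrt q\max_{i,j}|V(i,j)|\}$. The next lemma rests on a discrete form of the Kato–Seiler–Simon inequality [13, Thm. 4.1].

**Lemma 8.** *For $n\ge4$ and unit vectors $h_1,\dots,h_n$,*
$$\Big|\operatorname{tr}\prod_{i=1}^n\operatorname{diag}(h_i)V_i\Big|\le q^{-n/4}\prod_{i=1}^n\kappa(V_i).$$

*Proof.* Given vectors $f,f'$, put $P=\operatorname{diag}|f|^2$, $P'=\operatorname{diag}|f'|^2$, and $Q=VP'V^*$. Then $Q^2\preceq\|V\|^2VP'^2V^*$. The Schatten 4-norm satisfies
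$$\|\operatorname{diag}(f)V\operatorname{diag}(f')\|_{S_4}^4=\operatorname{tr}(PQPQ)\le\operatorname{tr}(PQ^2P)\le\frac{\kappa(V)^4}q\|f\|_4^4\|f'\|_4^4.$$
Factor $h_i=f_if_i'$ entrywise with $|f_i|=|f_i'|=|h_i|^{1/2}$, so that both factors have unit 4-norm. The trace in the statement equals that of the cyclic product of the matrices $\operatorname{diag}(f_i')V_i\operatorname{diag}(f_{i+1})$. Apply Hölder's inequality for Schatten norms and $\|\cdot\|_{S_n}\le\|\cdot\|_{S_4}$. ∎

### D. Verification of the Criterion

Two general tensor inequalities complete the estimates. Both are known, and Appendix B derives them in the form used here.

**Lemma 9.** *(i) If $A|B$ is a bipartition of $S$, then $\mathbb E\|T_S\|_{A|B}\lesssim\max\|T\|_{A'|B'}$. The maximum is over bipartitions of $[L]$ with $A'\supset A$ and $B'\supset B$.*

*(ii) Let $R$ be a tensor of order four with Frobenius norm $\alpha_0$. Let $\alpha_1$ and $\alpha_2$ be its largest flattening norms of types $1|3$ and $2|2$. There is an absolute constant $C$ such that, for every $p\ge1$,*
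$$\mathbb E\|R(\cdot,\cdot,\cdot,g)\|\le C\big(p^{1/2}\alpha_2+p^{-1/2}\alpha_1+p^{-1}\alpha_0\big).$$

**Proposition 10.** *Ring codes and high-rate MDS codes satisfy (5) and (6) for every $c\in(0,\infty)$.*

*Proof.* Consider a ring, for which $\beta=L/(2D)\le3/5$. Lemma 8 applied to (9) gives $\|T\|\le q^{-L/4}=q^{-m/2}$. For (6), put $n=|S|$ and distinguish three cases.

If $n=2$, Lemmas 7 and 9(i) give $\mathbb E\|T_S\|\lesssim q^{-1/2}$. This suffices because $\beta<1$.

If $n=3$, choose $\ell\notin S$ and let $R=T_{S\cup\{\ell\}}$. Then $\mathbb E\alpha_0\le1$, while Lemmas 7 and 9(i) give $\mathbb E\alpha_1\lesssim q^{-1/2}$ and $\mathbb E\alpha_2\lesssim q^{-1}$. Apply Lemma 9(ii) conditionally on $R$, with $p=q^{2/3}$. This yields $\mathbb E\|T_S\|\lesssim q^{-2/3}$, which suffices because $\beta<2/3$.

If $4\le n<L$, multiply the matrices in (9) between consecutive members of $S$. This puts $T_S$ in the form of Lemma 8, with independent matrices $V_i$. Each $V_i$ is built from some $U_\ell$ by fewer than $L$ steps
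$$W\mapsto W\operatorname{diag}(g)U.$$
Given $W$, the new matrix has norm at most $\|W\|\|g\|_\infty$, and its entries are centered Gaussians of variance at most $\|W\|^2/q$. Its expected $\kappa$ is thus $O(\sqrt{\ln q})\|W\|$. It follows that $\mathbb E\kappa(V_i)\lesssim1$ and $\mathbb E\|T_S\|\lesssim q^{-n/4}$. This suffices because $\beta(n-1)<n/2$ for $n<L$.

Now consider a high-rate MDS code. Its subcode supported on $A$ has $q^{(|A|-m)_+}$ words. After permuting rows and columns, the nonzero part of the $A|B$ flattening of $\sqrt M\,T$ is a direct sum of all-ones blocks. Each block has size $q^{(|A|-m)_+}\times q^{(|B|-m)_+}$. Hence
$$\|T\|_{A|B}^2=q^{-\min\{|A|,|B|,m\}}.$$
A balanced bipartition proves (5). Splitting $S$ evenly in Lemma 9(i) gives $\mathbb E\|T_S\|\lesssim q^{-\min\{\lfloor n/2\rfloor,m\}/2}$. Since $\beta<1/2$ and $n<L$, we have $\beta(n-1)<\min\{\lfloor n/2\rfloor,m\}$, which proves (6). ∎

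## V. Error Performance

### A. Exact Covers Below the Threshold

*Proof of Theorem 2(a).* Let $K'=\lfloor c_Lq^\beta\rfloor$, which exceeds $K$ for large $q$. Propositions 6 and 10 give $A_{K'}\le e^{o(K)}$. The probability $p_t$ does not depend on the total number of devices, and $\binom Kt\le(K/K')^t\binom{K'}t$.

If an exact cover omits at least $\varepsilon K$ devices, canceling its common part with the transmitted multiset leaves an ambiguous set of at least that size. By Lemma 5, this has probability at most
$$\sum_{t\ge\varepsilon K}\binom Ktp_t\le(K/K')^{\varepsilon K}A_{K'}\le(c/c_L)^{\varepsilon K}e^{o(K)}.\qquad∎$$

### B. From Joint Entropy to Per-User Error

The remaining claims follow from an area argument in the spirit of [15], with the number of devices as the channel parameter. Let $O_j$ be the observation generated by the first $j$ devices, with $d$, $\tau$, and $\boldsymbol\zeta$ held fixed. Set
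$$\Delta_j=H(x_1\mid O_j)-\ln j.$$

**Lemma 11.** *Under each of the three observations:*

*(i) $\Delta_i\le\Delta_j+\ln(j/i)$ for $i\le j$;*

*(ii) $\sum_{i\le j}\Delta_i\le H(x_1,\dots,x_j\mid O_j)-\ln j!$, with equality when the superposition is observed;*

*(iii) the optimal per-user error with $j$ devices is at most $\Delta_j+j/M$. In particular, $\Delta_j\ge-j/M$.*

*Proof.* The observation $O_{i+1}$ is a function of $O_i$ and the independent codeword $x_{i+1}$. Data processing proves (i). Together with exchangeability, it also gives
$$H(x_i\mid O_j,x_{i+1},\dots,x_j)\ge H(x_1\mid O_i).$$
Equality holds for superpositions, since known codewords can be subtracted. The chain rule proves (ii).

For (iii), let $\nu_z$ count the devices sending $z$, and put $\pi(z)=\mathbb E[\nu_z\mid O_j]=j\Pr(x_1=z\mid O_j)$. Output the $j$ codewords with the largest $\pi$. The weights $\min\{\pi(z),1\}$ lie in $[0,1]$ and sum to at most $j$. Therefore
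$$1-P_{\rm e}\ge\mathbb E\min\{\pi(x_1),1\}\ge1+\mathbb E\ln\pi(x_1)-\mathbb E(\pi(x_1)-1)_+.$$
Here $\mathbb E\ln\pi(x_1)=-\Delta_j$. By convexity of $t(t-1)_+$, the last expectation is at most $j^{-1}\sum_z\mathbb E\nu_z(\nu_z-1)=(j-1)/M$. ∎

*Proof of Theorem 2(b).* Choose $\varepsilon>0$ with $(1+\varepsilon)c<c_L$. Let $K'=\lceil(1+\varepsilon)K\rceil$, and let $\mathbf s'$ be the superposition of $K'$ devices. We first show that $H(\mathbf s'\mid O_{K'})=o(K)$.

When the support is observed, take its indicator as an estimate $\hat{\mathbf s}$. Its expected $\ell_1$ error is $O(K^2/q)$. For the effective observation, threshold each entry at $\theta d$, where $0<\theta<1$ and $\rho\theta^2>1$. False alarms and misses add expected error at most
$$Lq(K/q)^{\rho\theta^2}+LK'(K/q)^{\rho(1-\theta)^2}.$$
In both cases, $\mathbb E\|\mathbf s'-\hat{\mathbf s}\|_1=o(K/\ln q)$. Comparison with the distribution proportional to $q^{-|z|}$ shows that every integer-valued variable $E$ has $H(E)\le\mathbb E|E|\ln q+2/(q-1)$. Summing over the $Lq$ entries of the error proves the entropy claim.

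Lemmas 5 and 11(ii), with Propositions 6 and 10, now give $\sum_{j\le K'}\Delta_j\le o(K)$. By parts (i) and (iii) of Lemma 11,
$$(K'-K)\big(\Delta_K-\ln(K'/K)\big)\le o(K)+K^2/M.$$
Hence $\limsup\Delta_K\le\ln(1+\varepsilon)$. Let $\varepsilon\to0$ and apply Lemma 11(iii). ∎

### C. Failure Above the Threshold

*Proof of Theorem 2(c).* It suffices to treat the observation $\mathbf s$. Put $\eta=\sqrt{\gamma_L}<1/2$ and $K_1=\lfloor(1-\eta)K\rfloor$. By the equality in Lemma 11(ii) and by (3),
$$\sum_{j\le K}\Delta_j=K\ln M-H(\mathbf s)-\ln K!\ge KD(\ln c-1)-o(K).$$
Since $(1-\eta)c\ge e$, Lemma 5, Propositions 6 and 10, and (2) give
$$\sum_{j\le K_1}\Delta_j\le K_1\big[D(\ln((1-\eta)c)-1)+\eta^2\big]+o(K).$$
Subtract these bounds and use $-\ln(1-\eta)\ge\eta$. The average of $\Delta_j$ over $K_1<j\le K$ is at least $\ln\lambda-(D+1)\eta-o(1)$. Lemma 11(i) then yields
$$\Delta_K\ge\ln\lambda-(D+3)\eta-o(1).\tag{10}$$

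Let $p=1-P_{\rm e}$. To describe $x_1$, state whether it is in $\widehat W$, and then locate it either in $\widehat W$ or among the $N$ candidates. Jensen's inequality gives
$$H(x_1\mid\mathbf s)\le h_{\rm b}(p)+p\ln K+(1-p)\ln\frac{\mathbb EN}{1-p}.$$
By Proposition 3 and $-(1-p)\ln(1-p)\le p$,
$$\Delta_K\le h_{\rm b}(p)+p+(1-p)\ln(1+\lambda)+o(1).\tag{11}$$
We have $\lambda\ge e^D$, $h_{\rm b}(p)\le pD/2+e^{-D/2}$, and $e^{-D/2}\le\eta$. Thus (10) and (11) imply $p(D/2-1)\le(D+5)\eta+o(1)$. Since $D\ge5$, we obtain $\limsup p\le7\eta$. ∎

## VI. Discussion

For the graph of [1], we have $L=16$, $\beta=8/15$, and $\gamma_{16}\approx3.06\times10^{-7}$. The limiting per-user errors on perfect lists are as follows.

| Load $c$ | Tree decoding | Optimal decoding |
|---|---|---|
| $0.822$ | about $0.05$ | $0$ |
| $1$ | $1/2$ | $0$ |
| $2.718$ | above $0.999999$ | $0$ |
| $2.72$ | above $0.999999$ | above $0.996$ |

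At $c=2.718$, there are about three million false candidates per device. Each passes every parity check, and the product approximation of [1] weights it like a transmitted codeword. Nevertheless, the requirement that the chosen codewords reproduce the lists identifies almost all the messages.

At the section size $q=2^{16}$ of [1], the first row corresponds to roughly 300 devices and the threshold to roughly 1000. These figures are evaluations of asymptotic formulas, not finite-length guarantees.

The results have three further limitations. Finding an exact cover by exhaustive search takes time exponential in $K$. The noisy statement concerns the Gaussian effective observation and does not analyze AMP itself. Finally, Definition 1 requires invertible generators, whereas [1] allows arbitrary binary matrices while advising against maps that merge symbols.

## VII. Conclusion

The triadic ring was designed to make belief propagation fast and informative. We have shown that this sparse design gives up essentially nothing in the number of devices it can separate, for any choice of group and bijections. The loss observed under tree decoding comes from validating codewords one at a time.

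It remains open whether a polynomial-time decoder can approach the threshold on the same code. Triadic designs of rate below one half also need a further idea, because a single codeword already gives $\|T\|\ge q^{-k/2}>q^{-m/2}$ and condition (5) fails.

## Appendix A: Performance of Tree Decoding

We prove Proposition 3. For $B\subset[L]$, let $r(B)$ be the largest number of sections in $B$ that are independent and uniform for a random codeword. For an MDS code, $r(B)=\min\{|B|,k\}$.

In a ring, any $k-1$ parity symbols and one information symbol determine the message bijectively. If $B$ has $a$ information sections and $b$ parity sections, it follows that
$$r(B)\ge\max\big\{a,\ \min\{b,k-1\}+\min\{a,1\}\big\}.$$
The cases $a>b$, $1\le a\le b$, and $a=0$ each give $r(B)\ge(|B|+1)/2$ for nonempty proper $B$. In both families, sections are pairwise independent and $r(B)>(1-\beta)|B|$ for all nonempty $B$.

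*Upper bound.* Every candidate has the form $(x_{i_1}(1),\dots,x_{i_L}(L))$. Constant index sequences contribute $K$. Sequences of distinct indices contribute at most $K^Lq^{-m}=(\lambda+o(1))K$ in expectation.

Any other pattern of equal indices partitions $[L]$ into $t$ blocks $B$, with $1<t<L$, and contributes at most $K^tq^{k-\sum_Br(B)}$. This is at most $K^tq^{-t/2}$ for a ring and at most $K^tq^{-\min\{m,t-1\}}$ for a high-rate MDS code. Both are $o(K)$. Hence $\mathbb EN\le(1+\lambda+o(1))K$.

*Lower bound.* Let $N'$ count the codewords whose $L$ symbols are each sent by exactly one device, these $L$ devices being distinct. Such codewords are candidates and were not transmitted. By pairwise independence of sections,
$$\mathbb EN'\ge M(K-L)^L(q^{-1}-Lq^{-2})^L(1-L/q)^K=(\lambda-o(1))K.$$

Suppose that two codewords agree exactly on $B$. If both are counted, their $2L-|B|$ symbols can be assigned to devices that sent them, with at most two symbols per device. This has probability at most $(K/q)^{2L-|B|}$. At most $Mq^{-r(B)}$ codewords agree with a given one on $B$, so
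$$\mathbb EN'^2\le M^2(K/q)^{2L}\sum_{B\subset[L]}q^{-r(B)}(q/K)^{|B|}=(\lambda^2+o(1))K^2.$$
Thus $N'/K\to\lambda$ in probability. With high probability there are also $K-o(K)$ distinct transmitted codewords. Combined with the upper bound, this proves $N/K\to1+\lambda$ in probability and in mean. Finally, the tree decoder has $P_{\rm e}=\mathbb E(1-K/N)_+\to\lambda/(1+\lambda)$. ∎

## Appendix B: Tensor Inequalities

*Proof of Lemma 9(i).* For fixed $d_1\times d_2$ matrices $X_j$, the matrix Gaussian series bound [16, Thm. 4.1.1], applied to the real and imaginary parts of $g$, gives
$$\mathbb E\Big\|\sum_jg(j)X_j\Big\|\le C\sqrt{\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_jX_jX_j^*\Big\|,\Big\|\sum_jX_j^*X_j\Big\|\Big\}^{1/2}.$$
Apply this to one vector $g_\ell$ with $\ell\notin S$, conditionally on the others. The two square roots are the flattening norms of $T_{S\cup\{\ell\}}$ in which $\ell$ joins $B$ or $A$. Bound their maximum by their sum, and repeat for the remaining Gaussian vectors. ∎

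*Proof of Lemma 9(ii).* This is a case of Latała's inequality [12]. We use the variational argument of Aden-Ali [17].

Let $\mu$ be the law of three independent complex Gaussian vectors $\xi=(\xi_1,\xi_2,\xi_3)$, each with covariance $I/p$. For a triple $h$ of unit vectors, its translate $\mu_h$ has relative entropy $3p$ with respect to $\mu$. Put $\sigma(\xi)=\|R(\xi,\cdot)\|$. Multilinearity and orthogonality give $\mathbb E_{\mu_h}R(\xi,g)=R(h,g)$ and
$$\mathbb E_{\mu_h}\sigma(\xi)^2\le\Sigma^2:=\alpha_2^2+3\alpha_2^2/p+3\alpha_1^2/p^2+\alpha_0^2/p^3.$$
For $t>0$, the Gibbs variational principle gives, simultaneously for all $h$,
$$2t\operatorname{Re}R(h,g)-t^2\Sigma^2-3p\le\ln\mathbb E_\mu\exp\big(2t\operatorname{Re}R(\xi,g)-t^2\sigma(\xi)^2\big).$$
The exponential has mean one over $g$, so the right side has nonpositive expectation. Take the supremum over $h$, average over $g$, and optimize $t$. This yields $\mathbb E\|R(\cdot,\cdot,\cdot,g)\|\le\sqrt{3p}\,\Sigma$, which implies the claim. ∎

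## References

[1] V. K. Amalladinne, A. K. Pradhan, C. Rush, J.-F. Chamberland, and K. R. Narayanan, "Unsourced random access with coded compressed sensing: Integrating AMP and belief propagation," arXiv:2010.04364, 2020.

[2] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[3] V. K. Amalladinne, J.-F. Chamberland, and K. R. Narayanan, "A coded compressed sensing scheme for unsourced multiple access," *IEEE Trans. Inf. Theory*, 2020.

[4] A. Fengler, P. Jung, and G. Caire, "SPARCs for unsourced random access," arXiv:1901.06234.

[5] A. Lancho, A. Fengler, and Y. Polyanskiy, "Finite-blocklength results for the A-channel: Applications to unsourced random access and group testing," arXiv:2210.01951.

[6] O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan, "Near-optimal sparsity-constrained group testing: Improved bounds and algorithms," arXiv:2004.11860.

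[7] U. Adomaityte, A. Toshniwal, G. Sicuro, and L. Zdeborová, "Planted matching problems on random hypergraphs," *Phys. Rev. E*, 2022.

[8] L. Villani and D. Yang, "Planted matchings in random hypergraphs," arXiv:2612.05323.

[9] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892.

[10] T.-K. Tran and J. Scarlett, "Improved constants in the Kautz–Singleton construction for probabilistic group testing," arXiv:2611.25468.

[11] M. Ledoux, "A note on large deviations for Wiener chaos," in *Séminaire de Probabilités XXIV*, 1990.

[12] R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.*, 2006.

[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

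[16] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[17] I. Aden-Ali, "On the injective norm of sums of random tensors and the moments of Gaussian chaoses," arXiv preprint, 2025.
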